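# Realizable Universal Learning Rates for General Metric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a hypothesis class can be learned in the realizable setting under a metric loss. For every rate $R$, a class is universally learnable at rate $R$ exactly when it contains neither an unbounded-gap Littlestone tree nor an infinite *$R$-tree*, whose nodes are leave-one-out prediction problems of prescribed difficulty. For the absolute loss, this supplies the characterization left open by Attias et al. (2024). For unbounded losses, it refines the consistency theorem of Tsir Cohen, Hanneke and Kontorovich (2026) to all rates.

We also characterize the classes learnable at rates $e^{-n}$, $o(1/n)$ and $1/n$, identify the slower rates that can be optimal, and construct a class with no optimal learner. For uncountable label spaces, measurability of our learner uses a medial limit, which exists under Martin's axiom. For bounded losses we also prove a finite combinatorial version that needs no additional axiom.

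## 1 Introduction

Tsir Cohen, Hanneke and Kontorovich (2026) identified the compactly parameterized classes for which a metric risk can be driven to zero on every realizable distribution. We ask how fast it can be driven to zero.

For binary classification, the answer is the trichotomy of Bousquet et al. (2021): the optimal rate is exponential, linear, or arbitrarily slow. No counterpart has been available even for $[0,1]$-valued regression with the absolute loss. Attias et al. (2024) showed that infinitely many rates occur there, without determining which classes admit which rates.

**Realizable universal rates.** Let $(\mathcal Y,\ell)$ be a metric space and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Write $\operatorname{risk}_\mu(f)=\mathbb E_\mu\,\ell(f(X),Y)$, and call $\mu$ *realizable* if $\inf_{h\in\mathcal H}\operatorname{risk}_\mu(h)=0$. The learning curve of a learner $\mathcal A$ is
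$$
\varepsilon_n(\mathcal A,\mu)=\mathbb E_{S_n\sim\mu^n}\min\{1,\operatorname{risk}_\mu(\mathcal A(S_n))\}.
$$
For bounded losses, this is the expected risk up to a constant factor. For unbounded losses, the cap prevents an exponentially unlikely sample from making the curve infinite.

A *rate* is a non-increasing sequence $R(n)\to0$ with $R(n)\ge e^{-an}$ for some $a>0$. A learner *attains* $R$ if, for every realizable $\mu$, there are $C,c>0$ such that
$$
\varepsilon_n(\mathcal A,\mu)\le C\,R(\lceil cn\rceil)\qquad\text{for all }n.
$$
If some learner attains $R$, we say that $\mathcal H$ is *learnable at rate $R$*.

**Why metric losses need a new obstruction.** In classification, a finite problem that forces many leave-one-out mistakes contains a large cube, and large cubes obstruct all rates at once. This is why only three rates occur. Under a metric loss, the error can be spread over many points and many small scales. The obstruction must therefore record how the total error grows with the number of points.

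**Main result (informal; see Section 4).** A *block* consists of $m$ instances and a distribution over their labelings. Its *weight* is the least expected total loss of predicting each label from the others, with each loss capped at $1$. An *$R$-tree* has a block at every node and branches over that block's labelings. Its paths are consistent with $\mathcal H$, and a block of size $m$ at depth $k$ has weight greater than $k\inf_{n\ge m}nR(n)$.

> *$\mathcal H$ is learnable at rate $R$ if and only if it has no infinite $R$-tree and no infinite unbounded-gap Littlestone tree.*

For bounded losses, the second condition holds automatically.

**Proof architecture.** The lower bound descends the tree against a given learner, adding one block of small probability at each stage. For the upper bound, the absence of a tree gives every sample an ordinal rank, which can only decrease as examples are added. The rank of an i.i.d. sample reaches its final value with exponentially high probability. The extensions that preserve this rank support no heavy block, and a minimax argument turns that fact into a predictor.

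**Contributions.** We prove:

- a **characterization of learnability at every rate** (Theorem 4.3), with a finite combinatorial form (Theorem 4.6);
- a **classification of the fast rates**, including the best constant in front of $1/n$ up to a factor $2e$ (Theorem 4.4);
- a **description of the possible optimal rates** (Theorem 4.5), and a class with **no optimal learner** (Proposition 3.1).

Bounded losses are treated for all measurable classes. For unbounded losses we keep the compact parameterization of Tsir Cohen et al. (2026). We do not know whether the medial limit can be avoided for measurable learners with uncountably many labels.

**Organization.** Section 2 reviews earlier work. Section 3 shows why a characterization must treat each rate separately. Section 4 states the results, and Sections 5 and 6 prove the lower and upper bounds. The appendix contains examples and the remaining proofs.

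## 2 Related work

**Universal rates.** The model, the use of ordinal ranks, and the boundedness argument that makes these ranks countable come from Bousquet et al. (2021). Hanneke, Moran and Zhang (2023) treated countably many classes, and Pabbaraju (2026) sharpened their result to an exact trichotomy. Attias et al. (2024) proved a trichotomy for the cut-off loss. For the absolute loss, they exhibited behavior just below $1/n$ and infinitely many slower rates. Theorem 4.5(b) is a version of the latter examples.

Lower bounds that use one distribution for infinitely many sample sizes appear in Antos and Lugosi (1998). Agnostic universal rates, which we do not consider, are studied by Hanneke and Moran (2026) and Høgsgaard, Rebeschini and Wegel (2026).

**Unbounded metric losses.** Tsir Cohen and Kontorovich (2022) proved Bayes-consistency under a first-moment condition. Tsir Cohen et al. (2026) introduced the unbounded-gap tree and the idea of confining the true label to a set of bounded diameter. Section 6.4 makes that idea quantitative.

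**Leave-one-out prediction.** Blocks are dual to the one-inclusion predictors of Haussler, Littlestone and Warmuth (1994), Daniely and Shalev-Shwartz (2014), and Attias et al. (2023). Asilis et al. (2024) proved that transductive learning with a metric loss is determined by finite subproblems up to a factor of two. Lemma 6.3 is a measurable analogue, proved with Choquet's capacitability argument and Mokobodzki's medial limits. Section 6.6 uses a selection rule in the style of Lepski (1990).

## 3 One optimal rate per class is insufficient

The known trichotomies assign an optimal rate to every class that admits some rate. For the absolute loss, this is impossible.

**Proposition 3.1.** There is a compact class $\mathcal H\subseteq[0,1]^{\mathcal X}$, with $\mathcal X$ countable, such that every learner fails to attain some rate at which $\mathcal H$ is learnable.

Put $m_i=4^{4^i}$ and $\gamma_i=m_i^{-1/2}$. Build a tree with nodes numbered $1,2,\dots$ in breadth-first order, in which the children of node $i$ are indexed by $\{0,\gamma_i\}^{m_i}$. Let $\mathcal X$ be a disjoint union of sets $\mathcal X_i$ of size $m_i$.

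For a branch $\beta$, the function $h_\beta$ labels $\mathcal X_i$ by the edge that $\beta$ takes at node $i$. It is zero on $\mathcal X_i$ if $i\notin\beta$. The class $\mathcal H=\{h_\beta\}$ is a continuous image of the compact space of branches, so every realizable distribution is labeled by one of its members.

For each branch $\beta$, the class is learnable at rate
$$
R_\beta(n)=\sum_{i\notin\beta}\gamma_i\min\{1,m_i/n\}.
$$
The learner outputs $h_\beta$ if it fits the sample. Otherwise, it memorizes the sample and predicts zero elsewhere. If $h_\beta$ has zero risk, this learner makes no error.

If $h_\beta$ has positive risk, it is refuted except with exponentially small probability, and the true branch shares only finitely many nodes with $\beta$. These nodes contribute exponentially small error. Every other node $i$ contributes at most $\gamma_i\min\{1,m_i/n\}$, because $p(1-p)^n\le1/n$.

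Appendix A.3 shows that no single learner attains all the rates $R_\beta$.

## 4 Main result: characterization of the rates of $\mathcal H$

Throughout, $\mathcal X$ is Polish and $\mathcal Y$ is a Borel subset of a complete separable metric space with metric $\ell$. The class is $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $h$ is Borel. We assume that **either $\ell$ is bounded, or $\Theta$ is compact and $h$ is continuous in $\theta$**. Learners are universally measurable unless stated otherwise.

Set $\lambda=\min\{\ell,1\}$. A finite sample $s=((x_i,y_i))_i$ is *feasible* if
$$
\inf_{h\in\mathcal H}\max_i\ell(h(x_i),y_i)=0.
$$
The empty sample is feasible. In the compact case, feasibility means that some hypothesis fits $s$ exactly. We write $s+z$ for concatenation, and $\langle x,y\rangle$ for the sample formed from tuples $x$ and $y$.

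**Definition 4.1 (block).** A *block* of size $m\ge1$ is a pair $(x,\pi)$, where $x\in\mathcal X^m$ and $\pi$ is a Borel probability measure on $\mathcal Y^m$. Its *weight* is
$$
w(\pi)=\sum_{i=1}^m\inf_f\int\lambda(f(y_{-i}),y_i)\,\pi(dy).
$$
Here $y_{-i}$ omits coordinate $i$, and $f:\mathcal Y^{m-1}\to\mathcal Y$ ranges over Borel maps.

For example, the uniform measure on $\prod_i\{a_i,b_i\}$ has weight $\frac12\sum_i\lambda(a_i,b_i)$.

The infimum may be restricted to a fixed countable family: the finitely valued maps into a countable dense set whose level sets lie in a countable generating algebra. In particular, $w$ is Borel.

**Definition 4.2 (trees).** A *tree* for $\mathcal H$ is an infinite rooted tree with a block $(x,\pi)$ at each node. The children of that node are indexed by a Borel set of $\pi$-measure one, and the edge to child $y$ carries $\langle x,y\rangle$. The examples along every finite path from the root must form a feasible sample. The root has depth $1$.

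- In a *Littlestone tree*, every block has size one and is uniform on two distinct labels.
- An *unbounded-gap tree* is a Littlestone tree in which the two labels at depth $k$ are at $\ell$-distance greater than $k$.
- In an *$R$-tree*, every block of size $m$ at depth $k$ satisfies
$$
w(\pi)>k\,G_R(m),\qquad\text{where }G_R(m)=\inf_{n\ge m}nR(n).
$$

Subsamples of feasible samples are feasible, so levels can be skipped. The factor $k$ can therefore be replaced by any positive sequence tending to infinity. Note that either $G_R\equiv0$ or $G_R(1)>0$.

A *medial limit* is a linear functional $\operatorname{Med}$ on bounded real sequences that lies between $\liminf$ and $\limsup$ and is universally measurable on $[0,1]^{\mathbb N}$. One exists under the continuum hypothesis (Meyer, 1973) or Martin's axiom (Normann, 1976), but not provably in ZFC (Larson, 2009). The following hypothesis enters only through Lemma 6.3.

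> **(M)** $\mathcal Y$ is countable, or a medial limit exists.

**Theorem 4.3 (main characterization).** Assume (M). For every rate $R$, the following are equivalent:

1. $\mathcal H$ is learnable at rate $R$.
2. $\mathcal H$ has no unbounded-gap tree and no $R$-tree.

Neither the implication $1\Rightarrow2$ nor the case $G_R\equiv0$ requires (M).

*Proof.* The two implications are Theorems 5.2 and 6.6. ∎

Let $\tau(\mathcal H)$ be the supremum of those $b>0$ for which some tree has all weights greater than $b$. Set $\tau(\mathcal H)=0$ if there are none.

**Theorem 4.4 (fast rates).** Assume (M), and suppose that $\mathcal H$ has no unbounded-gap tree. Exactly one of the following holds.

1. There is no Littlestone tree. Then $\mathcal H$ is learnable at rate $e^{-n}$.
2. There is a Littlestone tree and $\tau(\mathcal H)=0$. Then one learner has $n\varepsilon_n\to0$ for every realizable $\mu$, but no rate with $\liminf nR(n)=0$ is attainable.
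3. $\tau(\mathcal H)>0$ and there is no $(1/n)$-tree. Then $1/n$ is attainable, and every learner has $\limsup n\varepsilon_n>0$ for some realizable $\mu$.
4. There is a $(1/n)$-tree. Then every learner has $\limsup n\varepsilon_n=\infty$ for some realizable $\mu$.

If $\ell\le1$, then moreover
$$
\frac{\tau(\mathcal H)}e\le\inf_{\mathcal A}\ \sup_{\mu\text{ realizable}}\ \limsup_{n\to\infty}n\,\varepsilon_n(\mathcal A,\mu)\le2\tau(\mathcal H).\tag{1}
$$

**Theorem 4.5 (which rates occur).**

(a) Assume (M), and let $\mathcal H$ be learnable at rate $R$. If $G_R\equiv0$, then $\mathcal H$ is learnable at rate $e^{-n}$. Otherwise it is learnable at rate $G_R(n)/n$, and $G_R$ is within a factor of two of a concave function.

(b) Let $G$ be increasing, concave and unbounded, with $G(0)=0$, $G(1)\le1$ and $G(n)=o(n)$. Under the absolute loss, some class in $[0,1]^{\mathbb N}$ is learnable at exactly those rates $R$ for which $\liminf nR(n)/G(n)>0$.

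We next give the finite form of the obstruction. A *gap graph* on $x\in\mathcal X^m$ is a finite nonempty multigraph whose vertices carry labelings in $\mathcal Y^m$, with repetitions allowed. Its edges are properly colored by $\{1,\dots,m\}$. An edge of color $i$ joins labelings $y,y'$ that agree outside coordinate $i$, and has length $\lambda(y_i,y_i')$. The *degree* of a vertex is the total length of its edges.

A *combinatorial $R$-tree* has gap graphs in place of blocks, one child for each vertex, and all degrees at depth $k$ greater than $kG_R(m)$.

For a possibly non-measurable rule, define the learning curve by the upper expectation
$$
\bar\varepsilon_n=\mathbb E^*\Big[\frac1{(n+1)!}\sum_\sigma\ell\big(\mathcal A(Z_{\sigma(1)},\dots,Z_{\sigma(n)})(X_{\sigma(n+1)}),Y_{\sigma(n+1)}\big)\Big],
$$
where the $Z_i=(X_i,Y_i)$ are i.i.d. and $\sigma$ ranges over permutations. This is the ordinary expected risk whenever the rule is measurable or $\mu$ is countably supported. When $\mathcal X$ is countable, every realizable $\mu$ is countably supported.

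**Theorem 4.6 (finite form, in ZFC).** Let $\ell\le1$. Some rule attains $R$ with respect to $\bar\varepsilon_n$ if and only if $\mathcal H$ has no combinatorial $R$-tree. If $\mathcal Y$ is countable, the rule can be taken universally measurable.

## 5 Lower bound: an infinite tree rules out the rate

**Lemma 5.1.** Fix a learner $\mathcal A$ and a tree. Assign to each node $u$ an integer $N(u)$ that is at least the size of its block. Then there exist a realizable $\mu$, integers $L_j\to\infty$, and nodes $u_j$ on one branch, with $u_j$ of depth at least $L_j^2$, such that
$$
\varepsilon_{n_j}(\mathcal A,\mu)\ge(e^{-1}-o(1))\frac{w(u_j)}{n_j},\qquad n_j=L_jN(u_j).\tag{2}
$$

*Proof.* **Distribution construction.** Move to any child of the root, and let $\mu_0$ be uniform on the examples of that edge. Put $n_0=0$.

At stage $j$, set $L_j=2^j(n_{j-1}+1)$ and descend to a node $u_j$ of depth at least $L_j^2$. Let $(x,\pi)$ be its block, of size $m$, and put $n=n_j=L_jN(u_j)$. For each labeling $y$, define
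$$
\mu^y=\Big(1-\frac mn\Big)\mu_{j-1}+\frac1n\sum_{i=1}^m\delta_{(x_i,y_i)}.
$$

**Unseen coordinates.** Generate a sample from $\mu^y$ by first drawing the mixture components. Condition on these components and on all draws from $\mu_{j-1}$. With probability $(1-1/n)^n$, component $i$ is never drawn. The prediction at $x_i$ is then a function of $y_{-i}$.

The capped risk is at least the $\lambda$-risk. Summing over $i$ therefore gives
$$
\int\varepsilon_n(\mathcal A,\mu^y)\,\pi(dy)\ge\Big(1-\frac1n\Big)^n\frac{w(\pi)}n.
$$
Move to a child $y$ whose value is at least this average, and put $\mu_j=\mu^y$.

**Passing to the limit.** The stages after $j$ move total mass at most
$$
\sum_{i>j}\frac1{L_i}\le\delta_j:=\frac{2^{-j}}{n_j+1}.
$$
Hence $\mu_j$ converges in total variation to a distribution $\mu$ with $\mu\ge(1-\delta_j)\mu_j$. Applying this inequality both to the sample and to the risk yields
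$$
\varepsilon_{n_j}(\mathcal A,\mu)\ge(1-\delta_j)^{n_j+1}\varepsilon_{n_j}(\mathcal A,\mu_j)\ge(1-2^{-j})\,\varepsilon_{n_j}(\mathcal A,\mu_j).\tag{3}
$$
This proves (2).

Finally, $\mu$ is carried by countably many examples, every finite set of which is feasible. If $\ell$ is bounded, approximating a finite set of nearly full mass shows that $\mu$ is realizable. In the compact case, the parameters that fit the first $t$ examples form a decreasing sequence of nonempty closed sets. Any parameter in their intersection has zero risk. ∎

**Theorem 5.2 (lower bound).** A class with an $R$-tree or an unbounded-gap tree is not learnable at rate $R$.

*Proof.* In an $R$-tree, a node $u$ of depth $k$ and size $m$ admits an integer $N(u)\ge m$ with $w(u)>kN(u)R(N(u))$. Lemma 5.1 gives
$$
\varepsilon_{n_j}(\mathcal A,\mu)\ge(e^{-1}-o(1))\,L_j\,R(n_j/L_j).
$$
For any fixed $C,c>0$, this eventually exceeds $CR(\lceil cn_j\rceil)$.

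In an unbounded-gap tree, run the same construction with $N\equiv1$. The new point has mass $1/n_j$, and its labels are more than $n_j^2\ge2n_j$ apart. With probability at least $1/4$, it is not drawn. The prediction is then the same under both labels, and the risk is at least $1$ under one of them. The chosen child thus has $\varepsilon_{n_j}(\mathcal A,\mu_j)\ge1/8$. By (3), $\varepsilon_n(\mathcal A,\mu)$ does not tend to zero. ∎

## 6 Upper bound: without an infinite tree, the rate is attained

**Proof roadmap.** We define ranks (Section 6.1) and show that they stabilize (Section 6.2). We then construct a predictor for rank-preserving samples (Section 6.3) and reduce $\ell$ to $\lambda$ (Section 6.4). Sections 6.5 and 6.6 assemble the learners.

**Measurability tools.** We use the following facts about standard Borel spaces (Kechris, 1995).

- **(D1)** Analytic sets are universally measurable. They are closed under countable unions and intersections, and under Borel images and preimages. A nonempty analytic subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$. Universally measurable maps are closed under composition.
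- **(D2)** If $A$ is an analytic subset of a product, with sections $A_u$, then $\{(u,\pi):\pi(A_u)=1\}$ is analytic (Theorem 29.26).
- **(D3)** An analytic relation has a universally measurable selector on its domain (Theorem 18.1).
- **(D4)** A well-founded analytic relation has countable ordinal height (Theorem 31.1).
- **(D5)** The complement of an analytic set can be partitioned into Borel pieces so that each of its Borel subsets meets only countably many pieces (a consequence of Theorem 35.23).

### 6.1 Ordinal ranks of samples

Fix Borel sets of blocks $\mathcal B_1,\mathcal B_2,\dots$. For an analytic set $A$ of samples, let
$$
\Gamma_k(A)=\big\{s:\text{some }(x,\pi)\in\mathcal B_k\text{ satisfies }\pi\{y:s+\langle x,y\rangle\in A\}=1\big\}.
$$
Let $W_0$ be the set of feasible samples. For countable ordinals, define
$$
W_{\alpha+1}=W_\alpha\cap\bigcap_k\Gamma_k(W_\alpha),
$$
and take intersections at limit ordinals.

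By (D1) and (D2), all the sets $W_\alpha$ and $\Gamma_k(W_\alpha)$ are analytic. By induction they are also *hereditary*: if such a set contains $s'$, and every example of $s$ occurs in $s'$, then it contains $s$.

**Lemma 6.1.** If no tree has its depth-$k$ blocks in $\mathcal B_k$ for every $k$, then $W_\alpha=\varnothing$ for some countable $\alpha$.

*Proof.* A *play of length $t$* is a probability law on sequences $(B_1,y^1,\dots,B_t,y^t)$ with three properties:

- $B_k=(x^k,\pi^k)$ belongs to $\mathcal B_k$ almost surely;
- given $B_k$ and all earlier entries, $y^k$ has law $\pi^k$;
- the resulting sample is almost surely feasible.

The second property amounts to countably many identities between integrals of Borel functions. By (D2), the set of plays is therefore analytic. So is the relation $\nu'\prec\nu$, meaning that $\nu'$ has one more round than $\nu$ and has $\nu$ as its marginal.

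We claim that $\prec$ is well-founded. An infinite descending chain would give consistent plays $\nu_t$ of all lengths. Choose Borel sets $E_t$ of $\nu_t$-measure one on which all blocks belong to their families and the sample is feasible. Choose Borel conditional laws for the next block given the history. Together with the laws $\pi^k$, these define a process starting from any history.

Call a history of length $t$ *good* if this process almost surely lies in $E_{t'}$ at every time $t'\ge t$. The good histories form a Borel set containing the empty history. By Fubini's theorem, every good history has a block in $\mathcal B_{t+1}$ for which almost every labeling leads to a good history. Choosing such blocks recursively builds a forbidden tree. This proves the claim.

Next, a play whose sample almost surely lies in $W_\alpha$ has height at least $\alpha$. We argue by induction, the zero and limit cases being immediate. Suppose that the sample of a play of length $t$ lies in $W_{\alpha+1}\subseteq\Gamma_{t+1}(W_\alpha)$. By (D3), we can measurably select a witnessing block. Drawing its labeling gives a longer play whose sample lies in $W_\alpha$, which completes the induction.

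By (D4), the play of length zero has countable height. Some $W_\alpha$ therefore omits the empty sample, and it is empty by heredity. ∎

Under the hypothesis of the lemma, each feasible $s$ lies in $W_\alpha\setminus W_{\alpha+1}$ for a unique $\alpha=\alpha(s)$. Let $k(s)$ be the least $k$ with $s\notin\Gamma_k(W_{\alpha(s)})$. The *rank* of $s$ is
$$
r(s)=(\alpha(s),k(s)),
$$
ordered lexicographically. It is universally measurable and takes values in a countable well-ordered set.

By heredity, the rank does not depend on the order of the examples. Adding examples cannot increase $\alpha$, and it cannot increase $k$ while $\alpha$ stays fixed. Thus **adding examples never increases the rank**.

### 6.2 Stabilization on an i.i.d. sample

**Lemma 6.2.** Let $\mu$ be realizable. Every sample $S_t$ is almost surely feasible. Moreover, there are a rank $r^*=(\alpha^*,k^*)$ and constants $C,c>0$ such that, for all $t\ge1$,
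$$
r(S_t)\ge r^*\ \text{ almost surely},\qquad\mathbb P(r(S_t)\ne r^*)\le Ce^{-ct}.
$$

*Proof.* Choose $h_j\in\mathcal H$ with risk at most $2^{-j}$. Then $h_j(X)\to Y$ almost surely, which gives feasibility.

Let $r^*$ be the least value that some $r(S_t)$ takes with positive probability, say with probability $p$ at $t=t_0$. There are only countably many ranks, so smaller values almost surely never occur.

Split $S_t$ into $\lfloor t/t_0\rfloor$ batches of size $t_0$. If any batch has rank $r^*$, monotonicity gives $r(S_t)=r^*$. Hence $\mathbb P(r(S_t)\ne r^*)\le(1-p)^{\lfloor t/t_0\rfloor}$. ∎

In particular, on the event $r(S_t)=r^*$, fresh examples almost surely leave the rank unchanged. All rules below output a fixed label wherever they are otherwise undefined.

### 6.3 Predicting when there is no heavy block

A *profile* is a function $\varphi:\mathcal Y\to[0,1]$ such that
$$
|\varphi(y)-\varphi(y')|\le\lambda(y,y')\le\varphi(y)+\varphi(y')\qquad\text{for all }y,y'.
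$$
These are the Katětov functions bounded by one. Under pointwise convergence, they form a compact, metrizable, convex set $K$, which contains every $\lambda(q,\cdot)$. The evaluation $(\varphi,y)\mapsto\varphi(y)$ is jointly continuous.

To *round* a profile with tolerance $\eta>0$, take the first point $q$ of a fixed dense sequence with $\varphi(q)<\inf\varphi+\eta$. This operation is Borel, and
$$
\lambda(q,y)\le\varphi(q)+\varphi(y)\le2\varphi(y)+\eta\qquad\text{for all }y.\tag{4}
$$

**Lemma 6.3 (measurable duality).** Assume (M). Let $U$ be Polish, let $V\subseteq U\times\mathcal Y^m$ be analytic, and fix $b\ge0$ and $\eta>0$. Put
$$
U_0=\{u:\ w(\pi)\le b\text{ whenever }\pi(V_u)=1\}.
$$
There are universally measurable maps $\varphi_i:U\times\mathcal Y^{m-1}\to K$ such that
$$
L_\varphi(u,y):=\sum_{i=1}^m\varphi_i(u,y_{-i})(y_i)\le b+\eta\qquad\text{for all }u\in U_0,\ y\in V_u.
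$$

*Proof.* Call $\varphi=(\varphi_i)$ a *strategy*. Call a set *solvable* if some universally measurable strategy has $L_\varphi\le b+\eta$ on it. Write $V^0=V\cap(U_0\times\mathcal Y^m)$.

**Step 1: compact sets.** We show that every compact $D\subseteq V^0$ has a solvable open neighborhood.

Let $\nu$ be a probability measure on $D$. Almost all of its conditional laws given $u$ have weight at most $b$. Choose near-optimal predictors for them from the countable family described after Definition 4.1. This gives Borel maps $f_i(u,y_{-i})$ with total expected loss less than $b+\eta/3$.

At arbitrarily small cost, we can make each $f_i$ take finitely many values $q_j$. Approximate its level sets from within by disjoint closed sets, and take a continuous partition of unity $(\psi_j)$ with $\psi_j=1$ on the $j$-th closed set. The profiles $\sum_j\psi_j\lambda(q_j,\cdot)$ then give a continuous strategy with $\int L_\varphi\,d\nu<b+\eta/2$.

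Continuous strategies form a convex set. The payoff $\int L_\varphi\,d\nu$ is affine in each argument, and it is continuous in $\nu$ on the compact convex set of probability measures on $D$. Under these conditions, the minimax theorem (Fan, 1953) gives
$$
\inf_\varphi\max_DL_\varphi=\max_\nu\inf_\varphi\int L_\varphi\,d\nu\le b+\eta/2.
$$
Thus, for some continuous $\varphi$, the open set $\{L_\varphi<b+\eta\}$ contains $D$.

**Step 2: countable $\mathcal Y$.** The space $\Sigma=K^{\{1,\dots,m\}\times\mathcal Y^{m-1}}$ is compact and metrizable. The relation
$$
\{(A,\varphi)\in2^{\mathcal Y^m}\times\Sigma:\ L_\varphi\le b+\eta\text{ on }A\}
$$
is closed. For $u\in U_0$, its domain contains every finite subset of $V_u$, by Step 1. By compactness of $\Sigma$, the domain also contains $V_u$. Composing a selector from (D3) with the universally measurable map $u\mapsto V_u$ proves the lemma in this case.

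**Step 3: analytic sets.** Now assume that a medial limit exists. An increasing union of solvable sets is solvable. Indeed, given strategies $\varphi^n$ for these sets, put $\varphi=\operatorname{Med}_n\varphi^n$ pointwise. This strategy is universally measurable. Its values lie in $K$, because $K$ is defined by linear inequalities, and $L_\varphi\le\limsup_nL_{\varphi^n}$.

Suppose that an analytic set $g(\mathbb N^{\mathbb N})\subseteq V^0$, with $g$ continuous, is not solvable. By the preceding paragraph, we can successively choose $n_1,n_2,\dots$ so that none of the sets
$$
D_j=g(\{a:a_i\le n_i\text{ for all }i\le j\})
$$
is solvable. By Step 1, the compact set $g(\prod_i\{1,\dots,n_i\})$ has a solvable open neighborhood $O$.

Some $D_j$ is contained in $O$. Otherwise, a diagonal subsequence of parameters witnessing $D_j\not\subseteq O$ would converge to a point of $\prod_i\{1,\dots,n_i\}$ whose image lies outside $O$. But a subset of $O$ is solvable, a contradiction. Hence every analytic subset of $V^0$ is solvable.

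**Step 4: gluing.** By (D2), the complement of $U_0$ is analytic. Partition $U_0$ as in (D5), apply Step 3 over each piece, and use a constant strategy outside $U_0$. Under any probability measure, countably many pieces cover $U_0$ up to a null set. The combined strategy is therefore universally measurable. ∎

**Corollary 6.4.** Assume (M), and fix numbers $g_k(m)\ge0$. Let $\mathcal B_k$ consist of the blocks with $w>g_k(m)$, where $m$ is the size of the block. Suppose that there is no corresponding tree, and let $r$ be the resulting rank.

For every $m$ and $\eta>0$, there is a universally measurable rule $f$, symmetric in its middle argument, such that
$$
\sum_{i=1}^m\lambda\big(f(s;z_{-i};x_i),y_i\big)\le2g_{k(s)}(m)+\eta\tag{5}
$$
whenever $z=\langle x,y\rangle$ has size $m$, the sample $s+z$ is feasible, and $r(s+z)=r(s)$.

*Proof.* Treat each of the countably many ranks $(\alpha,k)$ separately. Apply Lemma 6.3 with tolerance $\eta/4$ and
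$$
u=(s,x),\qquad V=\{(s,x,y):s+\langle x,y\rangle\in W_\alpha\},\qquad b=g_k(m).
$$
If $r(s)=(\alpha,k)$, then $s\notin\Gamma_k(W_\alpha)$, so $(s,x)\in U_0$ for every $x$.

Given $m-1$ labeled examples and a test instance, consider all $m!$ orderings of these items. For each ordering, take the profile that the strategy assigns to the position of the test instance. Let $\Phi$ be the average of these profiles.

The sum $\sum_i\Phi(s;z_{-i};x_i)(y_i)$ is the average of $L_\varphi$ over the orderings of $z$. Since $W_\alpha$ is invariant under reordering, this sum is at most $b+\eta/4$. Round $\Phi$ with tolerance $\eta/(2m)$ and apply (4). ∎

### 6.4 Exact prediction and reduction to a bounded loss

Write $e_n(\mathcal A,\mu)=\mathbb E\,\lambda(\mathcal A(S_n)(X),Y)$.

**Lemma 6.5.**

(a) If $\mathcal H$ has no Littlestone tree, it is learnable at rate $e^{-n}$.

(b) If $\mathcal H$ has no unbounded-gap tree, every learner $\mathcal A$ can be converted into a learner $\mathcal A'$ satisfying
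$$
\varepsilon_n(\mathcal A',\mu)\le C\,e_n(\mathcal A,\mu)+Ce^{-cn}
$$
for every realizable $\mu$, with $C,c>0$ depending on $\mu$.

*Proof.* Use the rank associated with the excluded kind of tree. Define
$$
Q_s(x)=\{y:s+(x,y)\in W_{\alpha(s)}\}.
$$
By (D3), we can select $a_s(x)\in Q_s(x)$ universally measurably wherever this set is nonempty. By Lemma 6.2, except with probability $Ce^{-cn}$, the sample $s=S_n$ has rank $r^*$ and satisfies $Y\in Q_s(X)$ for $\mu$-almost every $(X,Y)$.

In case (a), $Q_s(x)$ has at most one element, since two elements would form a block witnessing $s\in\Gamma_{k(s)}(W_{\alpha(s)})$. So $a_s$ has zero risk on the above event.

In case (b), the same reasoning shows that $Q_s(x)$ has $\ell$-diameter at most $k=k(s)$. Let $f=\mathcal A(s)$. Predict $f(x)$ if $\ell(f(x),a_s(x))\le k+1$, and predict $a_s(x)$ otherwise.

Fix $y\in Q_s(x)$. In the first case, the loss is $\ell(f(x),y)\le2k+1$. In the second, the loss is at most $k$, while $\lambda(f(x),y)=1$. In both cases, the loss is at most $(2k+1)\lambda(f(x),y)$. Since $k=k^*$ on the above event, the claim follows. ∎

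### 6.5 The learning rule

Assume the hypotheses of Corollary 6.4.

**Input.** A sample $S_n$.

**Step 1: fix a rank.** Let $s$ consist of the first $t=\lceil\sqrt n\rceil$ examples.

**Step 2: predict.** Put $m=n-t+1$, and let $z_1,\dots,z_{m-1}$ be the remaining examples. Output the predictor $x\mapsto f(s;z_1,\dots,z_{m-1};x)$.

Let $z_m$ be the test example. If $r(s)=r^*$, then (5) holds almost surely. Given $s$, its $m$ summands have the same expectation. Lemma 6.2 therefore yields
$$
e_n(\mathcal A,\mu)\le\frac{2g_{k^*}(m)+\eta}{m}+Ce^{-c\sqrt n}.\tag{6}
$$

**Theorem 6.6 (upper bound).** Assume (M) or $G_R\equiv0$. If $\mathcal H$ has no $R$-tree and no unbounded-gap tree, it is learnable at rate $R$.

*Proof.* If $G_R\equiv0$, every Littlestone tree is an $R$-tree. Lemma 6.5(a) applies, and it suffices because $R(n)\ge e^{-an}$.

Otherwise, take $g_k=kG_R$ and $\eta=1$. We have $n/2\le m\le n$, and hence
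$$
0<G_R(1)\le G_R(m)\le nR(n).
$$
Thus (6) is $O(R(n))$. Lemma 6.5(b) transfers this bound to $\varepsilon_n$. ∎

### 6.6 Rates below $1/n$

**Lemma 6.7.** Assume (M). If $\tau(\mathcal H)=0$, some learner satisfies $ne_n(\mathcal A,\mu)\to0$ for every realizable $\mu$.

*Proof.* For each $j\ge1$, apply Corollary 6.4 with $g_k\equiv2^{-j}$ and $\eta=2^{-j}$. This gives a rank $r_j$ and a rule $f_j$ for which the right side of (5) is $b_j=3\cdot2^{-j}$. Put $b_0=3$.

**Step 1: choose a scale.** Let $t=\lfloor n/3\rfloor$. Let $s$ consist of the first $t$ examples, and let $z_1,\dots,z_{2t}$ be the next ones. For $t\le q\le2t$, let $J_q$ be the largest $j\in\{0,\dots,n\}$ such that
$$
r_i(s+z_1+\dots+z_q)=r_i(s)\qquad\text{for all }1\le i\le j.
$$
Then $J_q$ is non-increasing in $q$. By Lemma 6.2, $\mathbb P(J_{2t}<j)$ decays exponentially in $t$ for each fixed $j$.

For $q<2t$, define a predictor $F_q$ as follows. At $x$, compute $\hat y_i=f_i(s;z_1,\dots,z_q;x)$ for $1\le i\le J_q$. Output $\hat y_I$, where $I\le J_q$ is the largest index such that $\lambda(\hat y_I,\hat y_i)\le2b_i$ for all $1\le i\le I$. If $J_q=0$, output a fixed label.

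**Step 2: bound the next loss.** Test $F_q$ on $z_{q+1}=(x,y)$, and suppose that $j=J_{q+1}\ge1$. By (5), $\lambda(\hat y_i,y)\le b_i$ for all $i\le j$. Hence $I\ge j$, and the loss is at most $3b_j$. If also $J_q=j$, then $I=j$. Therefore
$$
\lambda(F_q(x),y)\le\mathbf 1\{J_{q+1}=0\}+3b_{J_{q+1}}\mathbf 1\{J_{q+1}<J_q\}+\sum_{j\ge1}\mathbf 1\{J_{q+1}=j\}\lambda(\hat y_j,y).
$$

**Step 3: sum and aggregate.** Sum over $q=t,\dots,2t-1$. The nonzero middle terms have distinct indices, all at least $J_{2t}$, so they total at most $6b_{J_{2t}}$.

The event $\{J_{q+1}=j\}$ is symmetric in $z_1,\dots,z_{q+1}$. By exchangeability and (5), the last term has expectation at most $\mathbb E\,b_{J_{q+1}}/(q+1)\le\mathbb E\,b_{J_{2t}}/t$. Since $z_{q+1}$ is independent of $F_q$, we obtain
$$
\sum_{q=t}^{2t-1}\mathbb E\,\lambda(F_q(X),Y)\le t\,\mathbb P(J_{2t}=0)+7\,\mathbb E\,b_{J_{2t}}\longrightarrow0.
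$$
The learner rounds the profile $t^{-1}\sum_q\lambda(F_q(x),\cdot)$ with tolerance $n^{-2}$. By (4), its expected $\lambda$-risk is $o(1/n)$. ∎

*Proof of Theorem 4.4.* A block of positive weight has two children that differ in some coordinate. Keeping only these children and this coordinate turns any tree with positive weights into a Littlestone tree. The four cases are thus exclusive and exhaustive.

The upper bounds follow from Lemmas 6.5 and 6.7 and Theorem 6.6. The lower bounds in cases 2 and 4 follow from Theorem 5.2. Lemma 5.1 gives the lower bound in case 3 and the left inequality of (1).

For the right inequality, use (6) with $g_k\equiv b>\tau(\mathcal H)$. When $\ell\le1$, we have $e_n=\varepsilon_n$, so $\limsup n\varepsilon_n\le2b+\eta$. Let $b\downarrow\tau(\mathcal H)$ and $\eta\downarrow0$. ∎

## References

- A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
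- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Transductive learning is compact. *NeurIPS*, 2024.
- I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.
- I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Universal rates for regression: separations between cut-off and absolute loss. *COLT*, 2024.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
- S. Hanneke, S. Moran and Q. Zhang. Universal rates for multiclass learning. *COLT*, 2023.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
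- M. M. Høgsgaard, P. Rebeschini and T. Wegel. Reconciling universal and uniform learning with $Q$-aggregation. arXiv:2609.05041, 2026.
- A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- P. Larson. The filter dichotomy and medial limits. *Journal of Mathematical Logic*, 2009.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
- P.-A. Meyer. Limites médiales, d'après Mokobodzki. *Séminaire de Probabilités VII*, 1973.
- D. Normann. Martin's axiom and medial functions. *Mathematica Scandinavica*, 1976.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- D. Tsir Cohen, S. Hanneke and A. Kontorovich. Realizable Bayes-consistency for general metric losses. *ICML*, 2026. arXiv:2605.03823.
- D. Tsir Cohen and A. Kontorovich. Learning with metric losses. *COLT*, 2022.

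## A Supplementary material

### A.1 Examples

Both examples consist of functions from $[0,1]$ to $[0,1]$, under the absolute loss. Order the instances of each block increasingly.

**Monotone functions.** Predict each label by the preceding one, and the first label by zero. For non-decreasing functions the errors telescope, so every block in a tree has weight at most $1$. Thresholds give a Littlestone tree with weights $1/2$. This class falls under case 3 of Theorem 4.4.

**$1$-Lipschitz functions.** Bumps on disjoint intervals give a Littlestone tree. We show that $\tau=0$, so this class falls under case 2.

Use the Hilbert norm $\|f\|^2=f(0)^2+\int(f')^2$, and let $f_s$ be the minimum-norm interpolant of a feasible sample $s$. Then $\|f_s\|^2\le2$. For an extension $s+z$, put $g=f_{s+z}-f_s$. Orthogonality gives
$$
\|f_{s+z}\|^2=\|f_s\|^2+\|g\|^2.
$$
Predict each residual $y_i-f_s(x_i)$ by the preceding residual, and the first by zero. The total error is at most $|g(0)|+\int|g'|\le\sqrt2\,\|g\|$. A block of weight greater than $b>0$ therefore has a child that increases $\|f_s\|^2$ by more than $b^2/2$. This can happen only finitely often along a path.

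### A.2 Proof of Theorem 4.5

(a) If $G_R\equiv0$, Theorem 5.2 excludes Littlestone trees, and Lemma 6.5(a) applies.

Otherwise, put $\widetilde R(n)=G_R(n)/n$. The identity $G_R(n)=\min\{nR(n),G_R(n+1)\}$ and the monotonicity of $R$ show that $\widetilde R$ is non-increasing. Also $G_R(1)/n\le\widetilde R(n)\le R(n)$, so $\widetilde R$ is a rate. Since $G_{\widetilde R}=G_R$, Theorem 4.3 shows that it is attainable.

Finally, $G_R(n)\le G_R(j)(1+n/j)$ for all $j,n$. The concave function $n\mapsto\inf_jG_R(j)(1+n/j)$ therefore lies between $G_R$ and $2G_R$.

(b) Put $\gamma_i=G(i)-G(i-1)$ and $\mathcal H=\prod_i\{0,\gamma_i\}$. Consider the learner that memorizes the sample and predicts zero elsewhere. On $n+1$ examples, its leave-one-out errors occur at distinct instances, so they total at most $G(n+1)$. Hence $\varepsilon_n\le G(n+1)/(n+1)\le G(n)/n$.

Conversely, suppose that $\liminf nR(n)/G(n)=0$. Given $k$ and a number $t$ of coordinates already used, choose $m$ with $G(m)\ge2G(t)$ and $G(m)>4kmR(m)$. The uniform block on the next $m$ coordinates has weight
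$$
\frac{G(t+m)-G(t)}2\ge\frac{G(m)}4>kG_R(m).
$$
These blocks form an $R$-tree, and Theorem 5.2 applies. ∎

### A.3 Completion of the proof of Proposition 3.1

Give node $i$ the uniform block on $\{0,\gamma_i\}^{m_i}$, which has weight $\sqrt{m_i}/2$. Apply Lemma 5.1 to the given learner, with $N(i)=m_i$. Let $\beta$ be the resulting branch, and let $i$ be the number of the node $u_j$. Its depth is at most $i$, so $L_j\le i$. For large $j$,
$$
\varepsilon_{n_j}(\mathcal A,\mu)\ge\frac{m_i^{-1/2}}{6i}.
$$
Since $i\in\beta$, the sum defining $R_\beta$ omits $i$. For every fixed $c>0$ and all large $j$,
$$
R_\beta(\lceil cn_j\rceil)\le R_\beta(m_i)\le\frac1{m_i}\sum_{l<i}\sqrt{m_l}+\sum_{l>i}m_l^{-1/2}\le4m_i^{-7/8}.
$$
The ratio of these two bounds tends to infinity. So the learner does not attain $R_\beta$. ∎

### A.4 Proof of Theorem 4.6

**From graphs to blocks.** A predictor for coordinate $i$ gives the same answer at both ends of an edge of color $i$. Its two losses sum to at least the length of that edge. If all degrees exceed $b$, the labeling of a uniformly random vertex therefore has weight greater than $b/2$.

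**From blocks to graphs.** Let $\pi$ have countable support and weight greater than $b$. Weight is continuous in total variation, so we may assume that $\pi$ has finite support and rational probabilities. Take $N\pi(y)$ vertices labeled $y$, where $N$ is sufficiently divisible.

Fix $i$ and a class $D$ of labelings that agree outside coordinate $i$. For each unordered pair of distinct $y,y'\in D$, place $N\pi(y)\pi(y')/\pi(D)$ edges of color $i$ between their copies. There are enough copies for all edges of color $i$ to form a matching.

The average degree is the expected total loss of predicting each coordinate by an independent draw from its conditional law. This is at least $w(\pi)>b$, so the total edge length exceeds $Nb/2$. Repeatedly deleting vertices of degree at most $b/2$ must therefore leave a nonempty graph, with all degrees greater than $b/2$.

After skipping levels, it follows that a combinatorial $R$-tree exists exactly when an $R$-tree with finitely supported blocks exists. For countable $\mathcal Y$, both are equivalent to the existence of an $R$-tree. Theorem 4.3 then gives the last assertion.

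**Lower bound.** With finitely supported blocks, the proof of Lemma 5.1 uses only finite averages and countably supported distributions. It therefore applies to arbitrary rules, and so does Theorem 5.2.

**Upper bound.** The case $G_R\equiv0$ follows from Lemma 6.5(a). Otherwise, let $\mathcal B_k$ be the Borel set of finitely supported blocks with $w>kG_R(m)$. Lemmas 6.1 and 6.2 apply.

For each $u=(s,x)$, Step 1 of Lemma 6.3 solves every finite subset of $V_u$, using only finitely supported blocks. Tychonoff's theorem, applied to $K^{\{1,\dots,m\}\times\mathcal Y^{m-1}}$, then gives one strategy for all of $V_u$. Symmetrizing and rounding as in Corollary 6.4 yields a possibly non-measurable rule satisfying (5).

Use this rule in Section 6.5. Almost surely, the average over permutations that defines $\bar\varepsilon_n$ is at most
$$
\frac{2k^*G_R(m)+\eta}{m}+\frac1{(n+1)!}\sum_\sigma\mathbf 1\{r(Z_{\sigma(1)},\dots,Z_{\sigma(t)})\ne r^*\}.
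$$
This bound is measurable, and its expectation is $O(R(n))$ by Lemma 6.2. ∎
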